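\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nil}{\mathtt{nil}}
\newcommand{\LIST}{\mathcal{LIST}}
\newcommand{\MSET}{\mathcal{MSET}}
\newcommand{\CLIST}{\mathcal{CLIST}}
\newcommand{\SET}{\mathcal{SET}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\rank}{rank}

\title{One universal quantifier separates\\ pure lists, multisets, and sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantifier-free constraints over nested lists, multisets, compact lists, and sets can be solved by one parametric procedure~\cite{DPR03}. We ask what remains of this uniformity when a single universally quantified variable is allowed. We work with hereditarily finite aggregates in the pure language, whose only symbols are equality, membership, the empty aggregate, and insertion. We prove that truth of $\exists^*\forall$ sentences is EXPTIME-complete for lists and compact lists, 2EXPTIME-complete for sets, and undecidable for multisets. We also determine, for each of the four aggregates, exactly which quantifier prefixes are decidable.
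\end{abstract}

\section{Introduction}

Declarative languages build collections of data by inserting one element at a time into an empty collection. Four kinds of \emph{aggregates} arise in this way. In lists all insertions are recorded. In multisets their order is forgotten, in compact lists an immediately repeated insertion has no effect, and in sets both identifications are made.

Axioms and unification algorithms for the four aggregates are given in~\cite{DPR98}. Dovier, Piazza, and Rossi~\cite{DPR03} add membership and negation, and decide the resulting constraints by a procedure that is parametric in the aggregate. At two points they meet a formula with one universal quantifier, namely when negating the equality axioms for multisets and for sets, and each time they design a rule that avoids it. Yet one such quantifier is useful. It expresses that all members of $Y$ are members of $Z$, or that $Y$ is closed under an operation up to a bound $Z$:
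$$\forall x\,(x\in Y\wedge x\neq Z\rightarrow [\,x\,|\,x\,]\in Y).$$

In this paper we ask whether the four aggregates still behave alike when this quantifier is admitted. They do not. For the pure language, without free function symbols, the complexity of $\exists^*\forall$ sentences is as follows.
$$\begin{array}{ccccc}
&&\mbox{Sets}&&\\
&&\mbox{\small 2EXPTIME-complete}&&\\
&\nearrow&&\nwarrow&\\
\mbox{Multisets}&&&&\mbox{Compact lists}\\
\mbox{\small undecidable}&&&&\mbox{\small EXPTIME-complete}\\
&\nwarrow&&\nearrow&\\
&&\mbox{Lists}&&\\
&&\mbox{\small EXPTIME-complete}&&
\end{array}$$
Thus an undecidable aggregate lies between two decidable ones. Informally, the existential variables colour finitely many elements, and the terms containing $x$ move between elements. For lists these moves form a tree. For multisets, insertions commute and form a grid. For sets they commute but are idempotent, and they form a tree of hypercubes. The main difficulty in the upper bounds is that an existential variable is more than a colour. It is also an element that terms can build and extend, and its members must be exactly the elements it colours.

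For sets, in the language with only $=$ and $\in$, Omodeo, Parlamento, and Policriti~\cite{OPP96} decide the $\exists^*\forall$ sentences. Bell\`e and Parlamento~\cite{BP08} decide the $\exists^*\forall\forall$ sentences of that language over the hereditarily finite sets. These results do not cover insertion under the universal quantifier, since eliminating it costs further quantifiers. Indeed, we show that with insertion $\exists\forall\forall$ is undecidable. Undecidability results for weak theories of sets and multisets, which do not treat a single universal variable, can be found in~\cite{COP23,Sif26}. Exponential-time procedures for one universal variable are known for logic without equality and with uninterpreted predicates~\cite{Gra90,SV05}. We borrow from Seidl and Verma~\cite{SV05} the factorization of one-variable terms, and we use a decision procedure of ten Cate and Lutz~\cite{tCL09} for a logic of trees.

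Section~\ref{prelim} fixes the notation, and Section~\ref{undec} contains the undecidability results. In Section~\ref{common} we set up the tools shared by the decidable cases. In Section~\ref{diagrams} we describe solutions by finite diagrams, first for lists and compact lists and then for sets. Section~\ref{solving} gives the decision procedure, the classification of prefixes, and the matching lower bounds. Section~\ref{concl} concludes. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Preliminary Notions}\label{prelim}

The language has the predicates $=$ and $\in$, the constant $\nil$, and one binary constructor. We write the constructor as $[\,s\,|\,t\,]$ for all four aggregates, and use the abbreviations $[s_1,\dots,s_k\,|\,t]$ and $[s_1,\dots,s_k]$. Terms in formulas are written as trees.

We consider the privileged models of~\cite{DPR03} for this language. The elements of $\LIST$, $\MSET$, and $\SET$ are the hereditarily finite sequences, multisets, and sets, and $[u\,|\,v]$ inserts $u$ into $v$. The elements of $\CLIST$ are the hereditarily finite sequences that have, at every level, no equal adjacent entries. For a non-empty sequence $v$, $\hd v$ is its first entry and $\tl v$ is the rest. In $\CLIST$ we have $[u\,|\,v]=v$ when $u=\hd v$, and we then say that the insertion is \emph{absorbed}. All four models satisfy
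$$(K)\quad u\notin\nil,\qquad\qquad (W)\quad u\in[v\,|\,w]\leftrightarrow u=v\vee u\in w .$$

The \emph{rank} of $\nil$ is $0$, and the rank of any other element is one more than the largest rank of its members. Write $t(v)$ for the value of a term $t$ at $x=v$, the other variables being fixed. By induction on $t$:
\begin{quote}
$(R)$\quad If $x$ occurs in $t$, then $\rank t(v)\geq\rank v$. Hence $t(v)$ has larger rank than every member of $v$.
\end{quote}
The \emph{numerals} are $\underline0=\nil$ and $\underline{k+1}=[\underline k]$. The \emph{ordered pair} $\langle u,v\rangle=[[u],[u,v]]$ determines $u$ and $v$ in each model, and has at most two members.

\section{Undecidable Prefixes}\label{undec}

In a two-counter machine, every non-halting state $q$ has one of two kinds of instruction. An \emph{increment} adds one to counter $i$ and goes to $q'$. A \emph{decrement} subtracts one from counter $i$ and goes to $q'$ if the counter is positive, and goes to $q''$ otherwise. Halting from the state $q_0$ with both counters zero is undecidable~\cite{Min67}. We represent states by distinct numerals.

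\begin{theorem}\label{mset}
Truth of $\exists\forall$ sentences in $\MSET$ is undecidable.
\end{theorem}
\begin{proof}
We use the customary coding of counters by multiplicities. Take three further numerals $c_0,c_1,c_2$. A configuration is the multiset that contains its state, one $c_0$ for each step made so far, and one $c_i$ for each unit of counter $i$. Let $\varphi$ be the conjunction of $[q_0]\in Y$ and the formulas
$$\begin{array}{ll}
{[q\,|\,x]}\in Y\rightarrow[q',c_0,c_i\,|\,x]\in Y&\mbox{for each increment,}\\
{[q,c_i\,|\,x]}\in Y\rightarrow[q',c_0\,|\,x]\in Y&\mbox{for each decrement,}\\
{[q\,|\,x]}\in Y\wedge c_i\notin x\rightarrow[q'',c_0\,|\,x]\in Y&\mbox{for each decrement.}
\end{array}$$
If the machine halts, the multiset of the configurations of its run witnesses $\exists Y\forall x\,\varphi$. Conversely, every witness contains all these configurations. They are pairwise distinct, so the run is finite.
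\end{proof}

\begin{theorem}\label{three}
In each of the four models, truth of $\exists\forall\forall$ sentences and truth of $\exists\forall\exists$ sentences are undecidable.
\end{theorem}
\begin{proof}
Let $1^+,1^-,2^+,2^-$ be four distinct numerals. Call $x$ a \emph{record} if, for each $j$ among them, the members of $x$ of the form $\langle j,y\rangle$ are $\langle j,\underline0\rangle,\dots,\langle j,\underline{n_j}\rangle$, where $0\leq n_{i^-}\leq n_{i^+}$. The record gives counter $i$ the value $n_{i^+}-n_{i^-}$. Let $x_0$ be a ground term whose members are the four pairs $\langle j,\underline0\rangle$.

For an instruction $q$ on counter $i$, put $j=i^+$ if it is an increment and $j=i^-$ otherwise. Let $\tau_q$ be $\langle j,y\rangle\in x\wedge\langle j,[y]\rangle\notin x$. For a record, $\tau_q$ holds exactly when $y=\underline{n_j}$. Write $x'$ for $[\langle j,[y]\rangle\,|\,x]$. For an increment let $\nu_q$ be $\langle q',x'\rangle\in Y$, and for a decrement let it be
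$$\big(\langle i^+,[y]\rangle\in x\wedge\langle q',x'\rangle\in Y\big)\vee
\big(\langle i^+,[y]\rangle\notin x\wedge\langle q'',[x\,|\,x]\rangle\in Y\big).$$
Consider the sentences
\begin{align*}
&\exists Y\forall x\forall y\,\big(\langle q_0,x_0\rangle\in Y\wedge\textstyle\bigwedge_q(\langle q,x\rangle\in Y\wedge\tau_q\rightarrow\nu_q)\big),\\
&\exists Y\forall x\exists y\,\big(\langle q_0,x_0\rangle\in Y\wedge\textstyle\bigwedge_q(\langle q,x\rangle\in Y\rightarrow\tau_q\wedge\nu_q)\big).
\end{align*}
A record has at least four members, so it is not an ordered pair. Hence $[x\,|\,x]$ is a record with the same counters as $x$. Both sentences therefore force $Y$ to contain the coded run. Each step adds a new member to the record, so the records of the run are distinct and the run must be finite. Conversely, if the run is finite, let $Y$ consist of its coded configurations. Every $x$ then occurs with at most one state, and both sentences hold.
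\end{proof}

\section{Normal Form and Forests}\label{common}

In this section and the next, the model is $\LIST$, $\CLIST$, or $\SET$.

\subsection{Normal Form}\label{normal}

Let $\exists\bar Y\forall x\,\varphi$ be a sentence with $\varphi$ quantifier-free. We make three simplifications.
\begin{enumerate}
\item By $(K)$ and $(W)$, we make the right-hand side of every membership atom a variable. By $(R)$, we replace $s\in x$ by false when $x$ occurs in $s$.
\item We replace $\nil$ by a new variable $Y_1$, which will be required to denote $\nil$. Working from the inside out, we replace each subterm $[Y_j\,|\,Y_k]$ by a new existential variable $Y_i$, and add the conjunct $x=Y_j\rightarrow[x\,|\,Y_k]=Y_i$.
\item We try all ways of identifying existential variables, and require those that remain to have distinct values.
\end{enumerate}
This gives exponentially many formulas of polynomial size. Fix one of them, call it again $\varphi$, and let its variables be $x,Y_1,\dots,Y_n$. Let $m$ bound $n$ and the size of $\varphi$. From now on, \emph{polynomial} means $m^{O(1)}$ and \emph{exponential} means $2^{m^{O(1)}}$, with absolute constants, unless another size is specified.

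Let $T$ consist of $x$ and the terms of $\varphi$, subterms included, that contain $x$. Each $t\in T$ other than $x$ is $[s\,|\,s']$, where $s,s'\in T\cup\{Y_1,\dots,Y_n\}$ and at least one of them is in $T$. The atomic formulas of $\varphi$ have the forms $s=t$, $t\in Y_i$, and $Y_i\in x$.

\begin{definition}
A \emph{valuation} is a tuple of distinct elements $A_1=\nil,A_2,\dots,A_n$. They are called \emph{parameters}, and $P$ is the set of them. The valuation is a \emph{solution} if $\forall x\,\varphi$ holds when $Y_i=A_i$. Its \emph{type} records which relations $A_i\in A_j$ hold and, for sets, which equations $A_i\setminus P=A_j\setminus P$ hold.

An element $v$ is \emph{idle} if no $t(v)$ with $t\in T$ is a parameter or a member of a parameter and, for sets, $v\setminus P\neq A_i\setminus P$ for all $i$.
\end{definition}

\begin{lemma}\label{idle}
Whether $\varphi$ holds at all idle elements depends only on the type of the valuation, and can be computed from the type in exponential time.
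\end{lemma}
\begin{proof}
The \emph{profile} of $v$ records which parameters are members of $v$ and, for sequences, which of them, if any, is $\hd v$. Every profile belongs to an idle element: use the prescribed parameters and one more member whose rank exceeds those of all parameters. So it suffices to evaluate the atomic formulas at an idle $v$ from the type and the profile.

This is immediate for membership, and for equations in which one side is some $Y_i$. For lists and compact lists, the other equations are settled by Lemma~\ref{listcode} below. For sets, write $t\in T$ as $[t_1,\dots,t_k\,|\,z]$ with $z$ a variable. Then $t(v)$ is the union of three parts:
$$t(v)\cap P,\qquad z(v)\setminus P,\qquad\{t_j(v):t_j\in T\}.$$
No value of a term of $T$ at $v$ belongs to $P$, to a parameter, or to $v$. Hence two terms of $T$ have the same value exactly when their three parts agree separately. The first parts are known from the type and the profile. The second parts are compared using the type and idleness, and the third by recursion on subterms.
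\end{proof}

\subsection{Forests}

Elements will be coded by ground terms over an auxiliary ranked alphabet. Let $C$ be a finite set of such terms, closed under subterms and stored as a directed acyclic graph.

A \emph{pattern} is a term that contains the variable $\xi$, contains no other variable, and has all its ground subterms in $C$. Patterns are composed by substitution, and $\xi$ is the empty composition. A pattern other than $\xi$ is \emph{prime} if it is not a composition of two patterns other than $\xi$. A set $\Pi$ of primes \emph{generates} the compositions of its members. It is \emph{closed} if it generates all non-ground subterms of its members. The next lemma is a variant of Lemmas 2--4 of~\cite{SV05}; we prove it in Appendix~\ref{app}.

\begin{lemma}\label{primes}
Let $u,w$ be ground terms outside $C$.
\begin{enumerate}
\item[(a)] The map $s\mapsto s(u)$ is injective on the set of all patterns and elements of $C$.
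\item[(b)] If $p,q$ are prime and $p(u)=q(w)$, then $p=q$ and $u=w$.
\item[(c)] Every finite set $Q$ of patterns is generated by a closed set of primes, of size polynomial in the size of $Q$.
\end{enumerate}
\end{lemma}

\begin{definition}[Forest]
Fix $C$, a finite closed set $\Pi$ of primes, and finitely many new constants, called \emph{roots}. The \emph{atoms} are the roots and the elements of $C$. A \emph{forest} is a finite, subterm-closed set of terms, called \emph{nodes}, which contains the atoms and whose other nodes have the form $p_1(\cdots p_k(r)\cdots)$, with $k\geq1$, $p_i\in\Pi$, and $r$ a root. These nodes are \emph{inner}. Together with $r$ they form the \emph{tree} of $r$.
\end{definition}

Every finite subterm-closed set $D\supseteq C$ of ground terms can be viewed as a forest. Its roots are the terms outside $C$ that are not of the form $p(u)$ with $p\in\Pi$ and $u\notin C$. We regard them as constants and forget their arguments. By Lemma~\ref{primes}(b), each term of $D\setminus C$ is uniquely of the form $p_1(\cdots p_k(r)\cdots)$ with $k\geq 0$. As $\Pi$ is closed, each argument of an inner node lies in the same tree or in $C$. Hence deleting whole trees leaves a forest.

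\begin{definition}[Path Conditions]
Let nodes carry finite sets of labels. \emph{Properties} of nodes and binary \emph{paths} are defined together.
\begin{itemize}
\item The basic properties are carrying a given label, being a given atom, and having a given top symbol. Properties are closed under Boolean operations. For paths $\alpha,\beta$, the property $\alpha\approx\beta$ holds at $u$ if some node is reached from $u$ by both.
\item The basic paths are the universal relation, the identity restricted to a property, the step to the $j$-th argument, and the step from $u\notin C$ to the node $s(u)$, for a given pattern $s$ generated by $\Pi$. Paths are closed under union, composition, converse, and reflexive transitive closure.
\end{itemize}
A \emph{path condition} states either that all nodes have a given property, or that a given label is carried by exactly one node. Such a label is a \emph{name}.
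\end{definition}

For example, a path $\alpha$ is acyclic if no node satisfies $\alpha\alpha^*\approx\mathrm{id}$. Being reached by $\alpha$ from a given atom or named node is a property. By using the universal relation, ``all nodes have a given property'' is itself a property. The following consequence of~\cite{tCL09} is also proved in Appendix~\ref{app}.

\begin{lemma}\label{engine}
Given $C$, $\Pi$, the roots, and finitely many path conditions, one can decide whether some labelled forest satisfies the conditions. On inputs of size $N$ this takes time $2^{N^{O(1)}}$.
\end{lemma}

\section{Solved Diagrams}\label{diagrams}

For each aggregate we define finite \emph{diagrams}. A diagram has distinct \emph{parameter nodes} $a_1,\dots,a_n$, a set $\mem(u)$ of members for each node $u$, a notion of insertion, and a set of \emph{active} nodes.

\begin{definition}[Evaluation]
An \emph{evaluation} at a node $u$ assigns a node $u_t$ to each $t\in T\cup\{Y_1,\dots,Y_n\}$, so that $u_x=u$, $u_{Y_i}=a_i$, and $u_{[s|s']}$ is the insertion of $u_s$ into $u_{s'}$. It is \emph{successful} if $\varphi$ is true when $s=t$ is read as $u_s=u_t$ and $s\in t$ as $u_s\in\mem(u_t)$.
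\end{definition}

In each case we first show that a solved diagram yields a valuation. We then define \emph{frames}, which are finite data determining an input for Lemma~\ref{engine}. A labelled forest that satisfies the conditions of a frame is a \emph{model} of the frame. Finally we show that every solution yields a small frame with a model. A \emph{table} is a family of names indexed by $T$, and serves to specify one evaluation.

\subsection{Lists and Compact Lists}

\begin{definition}
In a \emph{list diagram} the node $a_1$ has no members, and every other node $u$ is of one of three kinds.
\begin{itemize}
\item A \emph{cell} has a head $\hd u$ and a tail $\tl u$, and $\mem(u)=\{\hd u\}\cup\mem(\tl u)$.
\item An \emph{open} node has a set of nodes $\cont(u)$, its \emph{content}, and a head $\hd u\in\cont(u)$ which is not a parameter node. For compact lists we require $|\cont(u)|\geq2$.
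\item A \emph{padded} node has only a content.
\end{itemize}
For the last two kinds, $\mem(u)=\cont(u)$. A node $w$ is the insertion of $u$ into $u'$ if it is a cell with head $u$ and tail $u'$ or, for compact lists, if $w=u'$ and $\hd u'=u$. The \emph{edges} lead from a node to its head, its tail, and the elements of its content. The active nodes are the parameter nodes and those reachable from them. The type of the diagram records the relations $a_i\in\mem(a_j)$. The diagram is \emph{solved} if:
\begin{enumerate}
\item[(L1)] The edges are acyclic, and no two cells have the same head and tail. For compact lists, no cell $u$ has $\hd(\tl u)=\hd u$.
\item[(L2)] No padded node is reached from a parameter node by zero or more tail edges.
\item[(L3)] There is a successful evaluation at every active node.
\end{enumerate}
\end{definition}

\begin{lemma}\label{listreal}
If there is a solved list diagram, then there is a valuation of the same type under which $\varphi$ holds at all non-idle elements.
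\end{lemma}
\begin{proof}
Let $d$ be the number of nodes and $L=2(d+m+2)$. Assign to the open and padded nodes $r$ distinct multiples $N_r\geq3L$ of $L$. Let $J$ and $J'$ be sequences of lengths $L$ and $2L$ that alternate $\nil$ and $[\nil]$.

We define sequences $h(u)$ by recursion along the edges. Put $h(a_1)=\nil$. For a cell $u$, prefix $h(\hd u)$ to $h(\tl u)$. For a padded node $r$, let $e=J$ and $e'=J'$. For an open node $r$, let $e=h(\hd r)$ and let $e'$ be the image of another element of $\cont(r)$, or $e'=e$ if there is none. In both cases, $h(r)$ is the sequence of length $N_r$ that starts with $e,e',e,e',\dots$ and ends with the images of the elements of $\cont(r)$ not yet used, once each.

If $u$ reaches $a_1$, or an open or padded node $r$, after $j<d$ tail edges, then $h(u)$ has length $j$, or $N_r+j$, respectively. So only $h(a_1)$ has length $0$, and only $h(r)$ has length $N_r$. Also, no $h(u)$ is $J$ or $J'$, and
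\begin{equation}\label{gap}
\mbox{no $h(u)$ has a length in the interval $[N_r-m,\,N_r-1]$.}
\end{equation}
By induction and (L1), $h$ is injective. For compact lists, injectivity and (L1) show that all $h(u)$ belong to $\CLIST$. The members of $h(u)$ are the images of $\mem(u)$, together with $J,J'$ if the tail edges from $u$ end in a padded node. Hence $A_i=h(a_i)$ is a valuation of the right type, and $h(u_t)=t(h(u))$ for every evaluation at $u$. By (L3), $\varphi$ holds at the images of the active nodes.

It remains to show that every non-idle $v$ is such an image. By (L2), there are $t\in T$ and an active $w$ with $t(v)=h(w)$. Choose $t$ of least size, and suppose that $t=[s\,|\,s']$.

If this insertion is absorbed, then $s'(v)=h(w)$, so $s'$ is some $Y_i$ by minimality. But then $s\in T$ and $s(v)\in A_i$, contradicting minimality. Thus $s(v)$ and $s'(v)$ are the head and the tail of $h(w)$. If $w$ is a cell, both are images of active nodes, again contradicting minimality.

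So $w$ is open or padded, and $s(v)$ is its first entry $e$. This is not a parameter, so $s\in T$. Write $t=[s_1,\dots,s_k\,|\,z]$ with $z$ a variable. Then $z(v)$ is a proper suffix of $h(w)$ of length at least $N_w-m$. By~\eqref{gap} it is not a parameter, so $z=x$. The alternating part of $h(w)$ is longer than $m+2$, so $s(v)=e$ is a member of $v$. This contradicts $(R)$. Therefore $t=x$.
\end{proof}

We code sequences over the constants $C=\{a_1,\dots,a_n\}$ and a binary symbol~$\cdot\,$. Given a valuation, put
$$\code{A_i}=a_i,\qquad\qquad\code v=\code{\hd v}\cdot\code{\tl v}\quad\mbox{for }v\notin P.$$
This coding is injective. For $\mu\in\{0,\dots,n\}$, define $Y_i^\mu=a_i$, $x^\mu=\xi$, and $[s\,|\,s']^\mu=s^\mu\cdot s'^\mu$. For compact lists there is an exception: $[s\,|\,s']^\mu=s'^\mu$ if $s'^\mu$ has the form $s^\mu\cdot q$, or if $s'^\mu=\xi$ and $s=Y_\mu$. Each $t^\mu$ with $t\in T$ is a pattern.

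Let $W$ consist of the parameters and their heads. Call $v$ \emph{regular} if $t(v)\notin W$ for all $t\in T$. Idle elements are regular.

\begin{lemma}\label{listcode}
Let $v$ be regular. Let $\mu=i$ if $\hd v=A_i$, and $\mu=0$ if $\hd v\notin P$. Then $\code{t(v)}=t^\mu(\code v)$ for all $t\in T$. In particular, $s(v)=t(v)$ if and only if $s^\mu=t^\mu$. Only polynomially many elements are irregular.
\end{lemma}
\begin{proof}
We prove the identity by induction on $t$, assuming only that no subterm of $t$ in $T$ has its value at $v$ in $W$. Let $t=[s\,|\,s']$. Since $t(v)\notin P$, it suffices to check that, for compact lists, the insertion is absorbed exactly in the exceptional cases.
\begin{itemize}
\item If $s'=Y_i$, then $s\in T$ and $s(v)\notin W$, so it is not absorbed.
\item If $s'^\mu=\xi$, then $s'(v)=v$. By $(R)$, $s(v)=\hd v$ exactly when $s=Y_\mu$.
\item If $s'^\mu=q\cdot q'$, it is absorbed exactly when $s^\mu(\code v)=q(\code v)$. By Lemma~\ref{primes}(a), this means $s^\mu=q$.
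\end{itemize}
The second assertion follows from Lemma~\ref{primes}(a).

Now let $v\notin W$ be irregular, and let $t=[s\,|\,s']$ be a smallest term of $T$ with $w=t(v)\in W$. Then $(s(v),s'(v))$ is $(\hd w,\tl w)$ or $(\hd w,w)$. The identity holds for $s$ and $s'$, and one of $s^\mu,s'^\mu$ contains $\xi$. So $v$ is determined by $t$, $w$, $\mu$, and the choice between the two alternatives.
\end{proof}

By Lemma~\ref{primes}(c), fix a closed set $\Pi$ of polynomial size that generates all $t^\mu$ with $t\in T$, all $a_i\cdot\xi$, and all $\xi\cdot a_i$.

\begin{definition}
A \emph{list frame} consists of a type, a set of roots, a kind for each atom other than $a_1$, and a set of tables. In a labelled forest, the inner nodes are read as cells, with their two arguments as head and tail. The heads and tails of atoms are given by names, and their contents by labels. The conditions of the frame are:
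\begin{itemize}
\item these data form a list diagram of the given type, satisfying (L1) and (L2);
\item at each active node $u$ there is a successful evaluation that is given by a table, or is $t\mapsto t^\mu(u)$ for some $\mu$.
\end{itemize}
\end{definition}

These are path conditions of size polynomial in $m$ and the size of the frame. Indeed, $\hd$, $\tl$, $\cont$, and $\mem$ are paths. Two inner nodes with the same arguments are the same term, so uniqueness of cells needs only one condition per atom. Each candidate evaluation is a family of paths that are partial functions, so its insertions and atomic formulas are tested by $\approx$.

\begin{lemma}\label{listframe}
A model of a list frame is a solved list diagram of the type of the frame. Conversely, for every solution there is a list frame of the same type and of polynomial size that has a model.
\end{lemma}
\begin{proof}
The first assertion holds by definition. Given a solution, identify elements with their codes. Let $H$ be the closure of $P$ under $\hd$ and $\tl$. Let $D$ be the closure under $\hd$ and $\tl$ of the values $t(v)$, where $t\in T$ and $v$ is in $H$ or irregular. View $D$ as a forest.

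Let $K$ consist of the values $t(v)$ with $v$ irregular, and of the nodes of the form $a_i\cdot a_j$. It has polynomial size and includes $P$. The atoms in $K$, other than $a_1$, become cells with their true heads and tails. By the choice of $\Pi$, neither the true head nor the true tail of a root outside $K$ is a parameter.

From each parameter, follow tails until $\nil$ or a root outside $K$ is met. The at most $n$ roots met in this way become open, with their true heads. For compact lists, select also the second entry of each of them. All remaining roots become padded.

Keep only the trees that contain an element of $K$, the head or tail of an element of $K$, an open root, or the head or selected entry of an open root. Polynomially many roots remain. The content of an open root is the set of its true members that are kept. The content of a padded root is the set of its true members that are parameters.

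All heads and tails are the true ones, and all edges lead to smaller terms of the model, so (L1) holds. (L2) holds by construction. Each $\mem(u)$ consists of true members of $u$ and includes all parameters among them. Each $\mem(a_i)$ consists of all kept members of $A_i$. Hence the type is preserved, and the assignment $t\mapsto t(v)$ gives every atomic formula of $\varphi$ its true value, provided its nodes are kept.

Let $v$ be active, so that $v\in H$. If $v$ is irregular, all $t(v)$ are in $K$, hence are cells or $a_1$. They form an evaluation, which we enter in a table. If $v$ is regular, the nodes $t(v)=t^\mu(v)$ lie in the tree of $v$. An insertion that is not absorbed produces an inner node, as required. An absorbed insertion is made into an inner node, or into $v$ when $\hd v$ is a parameter. In the latter case $v$ is inner or in $K$. So the node is always a cell with its true head, and we again have an evaluation.
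\end{proof}

\subsection{Sets}

In Lemma~\ref{listreal} we avoided unwanted coincidences by repeating entries. This is impossible for sets, which are determined by their members. Coincidences will instead be excluded by the frame.

\begin{definition}
In a \emph{set diagram}, each node $u$ has a set of nodes $\mem(u)$ and possibly a \emph{tag}, and some nodes are declared active. ``Having the same tag'' includes having none. A node $w$ is the insertion of $u$ into $u'$ if $\mem(w)=\mem(u')\cup\{u\}$ and $w,u'$ have the same tag. Two nodes are \emph{similar} if they have the same tag and the same members apart from parameter nodes. The type of the diagram records membership and similarity among the $a_i$. The diagram is \emph{solved} if:
\begin{enumerate}
\item[(S1)] Membership is acyclic, the $a_i$ have no tag, and $\mem(a_1)=\emptyset$.
\item[(S2)] A node is determined by its members and its tag.
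\item[(S3)] The $a_i$ are active, and so are the members of active nodes. For each active $u$ and each set $S$ of parameter nodes, some active node similar to $u$ has exactly the parameter members $S$.
\item[(S4)] There is a successful evaluation at every active node.
\end{enumerate}
\end{definition}

Realizing a graph by sets, with auxiliary members to keep nodes apart, is a standard device of computable set theory (see, e.g.,~\cite{FOS80}). Here we must also ensure that the auxiliary members create no new non-idle elements.

\begin{lemma}\label{setreal}
If there is a solved set diagram, then there is a valuation of the same type under which $\varphi$ holds at all non-idle elements.
\end{lemma}
\begin{proof}
Let $d$ be the number of nodes. For each tag choose $m+1$ \emph{auxiliary} sets. All auxiliary sets are to be distinct, of one common rank, and of cardinality greater than $d+m+1$. Let $h(u)$ consist of the sets $h(w)$ with $w\in\mem(u)$ and the auxiliary sets of the tag of $u$. By cardinality, no $h(u)$ is auxiliary. So $h$ is injective, by induction and (S2). It follows that $A_i=h(a_i)$ is a valuation of the right type and, by (S4), that $\varphi$ holds at the images of the active nodes.

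Let $v$ be non-idle. By (S3), it suffices to find an active $w$ with $v\setminus P=h(w)\setminus P$. If no $a_i$ will do, then $t(v)=h(w)$ for some $t\in T$ and some active $w$. Choose $t$ of least size, and write $t=[t_1,\dots,t_k\,|\,z]$ with $z$ a variable and $k\geq0$. If no $t_j$ is in $T$, then $z=x$ and $w$ is as required.

Otherwise some $t_j$ is in $T$, and by minimality the member $t_j(v)$ of $h(w)$ is auxiliary. So $h(w)$ has $m+1>k$ auxiliary members, and one of them belongs to $z(v)$. Parameters have no auxiliary members, so $z=x$. Then $v$ has a member of the same rank as $t_j(v)$, contradicting $(R)$.
\end{proof}

We now code sets relative to a valuation. Let $G\supseteq P$ be the set of values of the terms of size at most $m$ built from $Y_1,\dots,Y_n$. It has exponential size. The \emph{bases} are the sets $A_i\setminus G$. They include $\emptyset$ and are disjoint from $P$. Order them linearly, extending inclusion, and let $\beta(v)$ be the largest base included in $v$. Fix also a linear order $\prec$ of $\SET$ in which sets of smaller rank come first.

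The alphabet has a constant $\varepsilon$, a binary symbol $\cdot$ associating to the right, and a unary symbol $b_{S,B}$ for each $S\subseteq P$ and each base $B$. We identify $S$ with a set of indices and $B$ with its position in the order of bases. If $e_1\succ\dots\succ e_k$ are the members of $v\setminus(P\cup\beta(v))$, put
$$\ell(v)=\code{e_1}\cdots\code{e_k}\cdot\varepsilon,\qquad
\code v=b_{v\cap P,\,\beta(v)}(\ell(v)),\qquad a_i=\code{A_i}.$$
This coding is injective. A subterm of a code is a code or a \emph{sorted list}, that is, a suffix of some $\ell(v)$. If $g\in G$, then $g\setminus G$ is a base. So $\beta(g)=g\setminus G$, and $\ell(g)$ lists only elements of $G$.

A \emph{scheme} $\mu$ is a family of terms $t^\mu$ with $Y_i^\mu=a_i$ and $x^\mu=b_{S,B}(\xi)$ for some $S,B$, in which each $t=[s\,|\,s']\in T$ is obtained by one of the following steps.
\begin{enumerate}
\item[(i)] $t^\mu=s'^\mu$.
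\item[(ii)] $s^\mu$, $s'^\mu$, and $t^\mu$ are ground.
\item[(iii)] $s'^\mu=b_{S',B'}(q_1\cdots q_k\cdot z)$ with $z\in\{\xi,\varepsilon\}$. The term $t^\mu$ results from it by adding $i$ to $S'$, where $s^\mu=a_i$, or by inserting $s^\mu$ into the list somewhere before $z$.
\end{enumerate}

\begin{lemma}\label{setcode}
For every valuation there are a subterm-closed set $C$ of codes and sorted lists and a set $\mathcal M$ of schemes, of exponential total size, such that:
\begin{enumerate}
\item[(a)] $C$ contains the $a_i$, all ground subterms of the schemes, and every code whose argument is in $C$.
\item[(b)] All but exponentially many sets $v$ are \emph{regular}, in the sense that $\ell(v)\notin C$ and some $\mu\in\mathcal M$ satisfies $\code{t(v)}=t^\mu(\ell(v))$ for all $t\in T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For bases $B'\not\subseteq B$, call the $\prec$-largest element of $B'\setminus B$ a \emph{marker}. There are at most $n^2$ markers, and none is in $G$. Let $W$ consist of the markers and the parameters.

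Given $v$, put $c=\ell(v)$. The \emph{run} of $v$ computes terms $t^v$, treating the $t\in T$ in a fixed order of increasing size. It starts with $Y_i^v=a_i$ and $x^v=b_{v\cap P,\beta(v)}(\xi)$. For $t=[s\,|\,s']$ it proceeds as follows.
\begin{itemize}
\item If $s(v)\in s'(v)$, it takes step (i).
\item Otherwise, if $s^v$ and $s'^v$ are ground, it takes step (ii) with $t^v=\code{t(v)}$.
\item Otherwise it takes step (iii). It adds $s(v)$ to $S'$ if $s(v)\in P$, and if not, it inserts $s^v$ at the place dictated by $\prec$.
\end{itemize}
The run \emph{aborts} as soon as it has computed a non-ground $t^v$ with $t(v)\in W$; this includes $t=x$. We claim that every computed term, the last one included, has these properties:
\begin{enumerate}
\item $t^v(c)=\code{t(v)}$.
\item If $t^v$ is ground, then $t(v)$ is the value of a term in the $Y_i$ no larger than $t$. In particular, $t(v)\in G$.
\item $t^v=b_{S,B}(q_1\cdots q_k\cdot z)$ with $z\in\{\xi,\varepsilon\}$, and no $q_j(c)$ codes a marker. If $z=\xi$, then $B=\beta(v)$.
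\end{enumerate}
This is clear at the start and for steps (i) and (ii). The result of step (iii) is not ground. If $s(v)\in P$ in that step, then $s^v$ is ground, since the run has not aborted. So $s^v$ is some $a_i$, and the claim holds because bases are disjoint from $P$.

Suppose instead that $s(v)\notin P$, so that $s\in T$. Then $s(v)$ is not a marker, by property 2 if $s^v$ is ground, and because the run has not aborted if it is not. Write $s'^v=b_{S,B}(q_1\cdots q_k\cdot z)$. Let $E$ consist of $s(v)$ and the sets coded by the $q_j(c)$. It contains no marker. Assume that a base $B'\subseteq t(v)$ contains $s(v)$.
\begin{itemize}
\item If $z=\varepsilon$, then $t(v)=S\cup B\cup E$ and $s(v)\notin B$. So $\emptyset\neq B'\setminus B\subseteq E$, and $E$ contains a marker.
\item If $z=\xi$, then $t(v)\subseteq P\cup v\cup E$. The largest element of $B'$ is a marker, and its rank is at least that of $s(v)$. By $(R)$ it is not in $v$, so it is in $E$.
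\end{itemize}
Both cases are impossible. Hence $t(v)$ and $s'(v)$ include the same bases, and $\beta(t(v))=B$. By $(R)$, $s(v)$ is larger than all members of $v$, so its place does lie before $z$. This proves the claim.

A run is determined by $x^v$, its length, and one choice per step. The choice is step (i), an element of $G$, a parameter, or one of at most $|G|+m+1$ places. So there are exponentially many runs. If the run of $v$ aborts at $t$, then $t^v(c)=\code w$ for some $w\in W$. This equation determines $c$, and $x^v$ then determines $v$. Hence only exponentially many $v$ have an aborting run.

Let $\mathcal M$ be the set of runs that do not abort. The codes of the elements of $G$ have exponentially many subterms in all. Each step (iii) creates at most $|G|+m+2$ new subterms. So the schemes have exponential total size, with their ground subterms stored as a graph. Let $C$ consist of these ground subterms, including those of the $a_i$, and of all codes whose argument is one of them. Then (a) holds. Only exponentially many $v$ have $\ell(v)\in C$, which gives (b).
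\end{proof}

\begin{definition}
A \emph{set frame} consists of:
\begin{itemize}
\item a type, and an ordered set of at most $n$ indices $B$, which fixes the alphabet;
\item a finite subterm-closed set $C$ of ground terms, with distinct elements $a_1,\dots,a_n$ whose top symbols are among the $b_{S,B}$;
\item a closed set $\Pi$ of primes, and a set of schemes whose terms are in $C$ or generated by $\Pi$;
\item a set of roots, each declared \emph{open} or \emph{padded}, a set of names, and a set of tables.
\end{itemize}
In a labelled forest, the nodes with a top symbol $b_{S,B}$ are \emph{set nodes}, and the others are \emph{list nodes}. We require the argument of a set node to be a list node. In a node $e\cdot c$, we require $e$ to be a set node and $c$ a list node. Labels assign sets of set nodes $\cont(B)$ to the indices and $\cont(r)$ to the open roots. For a padded root, $\cont(r)=\emptyset$. Put
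\begin{gather*}
\ent(\varepsilon)=\emptyset,\qquad\ent(r)=\cont(r),\qquad\ent(e\cdot c)=\{e\}\cup\ent(c),\\
\mem(b_{S,B}(c))=\{a_i:i\in S\}\cup\cont(B)\cup\ent(c).
\end{gather*}
Following second arguments, a list node $c$ \emph{ends} in $\varepsilon$ or in a root. If it ends in a padded root, that root is the tag of $c$ and of the nodes $b_{S,B}(c)$. A label marks the active set nodes. The set nodes thus form a set diagram. The remaining conditions of the frame are:
\begin{enumerate}
\item[(F1)] The diagram has the given type and satisfies (S1). For each node $b_{S,B}(c)$, the sets $\cont(B)$ and $\ent(c)$ are disjoint and contain no $a_i$.
\item[(F2)] Say that $e$ \emph{precedes} $e'$ if $e'\in\ent(c)$ for some node $e\cdot c$. No nodes $e,e'$, equal or not, precede each other.
\item[(F3)] For each node $u=b_{S,B}(c)$ and each $B'>B$, some named node lies in $\cont(B')\setminus\mem(u)$.
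\item[(F4)] For each open root $r$ and each untagged list node $c\neq r$, either $\ent(c)\not\subseteq\cont(r)$ or some named node lies in $\cont(r)\setminus\ent(c)$.
\item[(F5)] The $a_i$ and the members of active nodes are active. If $b_{S,B}(c)$ is active, then every $b_{S',B}(c)$ is an active node.
\item[(F6)] At each active node $b_{S,B}(c)$ there is a successful evaluation. It is given by a table, or else $c\notin C$ and it is $t\mapsto t^\mu(c)$ for a scheme $\mu$ of the frame.
\end{enumerate}
\end{definition}

These are path conditions of size polynomial in $m$, $2^n$, and the size of the frame. Indeed, $\ent$, $\mem$, and precedence are paths. In (F3) and (F4) we take a disjunction over the names. Insertion and similarity among named nodes or atoms compare tags and sets of nodes defined by properties. This covers the type, the tables, and the steps (ii) of a scheme. If the terms $t^\mu(c)$ are set nodes, a step (iii) is always an insertion. A step (i) is an insertion exactly when $s^\mu(c)\in\mem(s'^\mu(c))$. This, like the atomic formulas of $\varphi$, is tested by $\approx$.

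\begin{lemma}\label{setsound}
The set nodes of a model of a set frame form a solved set diagram of the type of the frame.
\end{lemma}
\begin{proof}
Only (S2) needs proof. We first show that list nodes $c,c'$ with $\ent(c)=\ent(c')$ and the same tag are equal, by induction on $|\ent(c)|$.

If one of them is an open root, both are untagged and (F4) applies. Otherwise, if one is $\varepsilon$ or a padded root, then both have no entries. So each is $\varepsilon$ or a padded root, and the tag determines which. In the remaining case $c=e\cdot d$ and $c'=e'\cdot d'$. If $e\neq e'$, then each precedes the other, against (F2). So $e=e'$, and by (F2) this node is in neither $\ent(d)$ nor $\ent(d')$. By induction $d=d'$.

Now let $b_{S,B}(c)$ and $b_{S',B'}(c')$ have the same members and tag. Then $B=B'$ by (F3). By (F1), $S=S'$ and $\ent(c)=\ent(c')$. Hence $c=c'$.
\end{proof}

\begin{lemma}\label{setcomplete}
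For every solution in $\SET$ there is a set frame of the same type and of exponential size that has a model.
\end{lemma}
\begin{proof}
Take $C$ and $\mathcal M$ from Lemma~\ref{setcode}, and identify sets with their codes. Let $\Pi$ be a closed set of primes, of exponential size, that generates the non-ground terms of the schemes and all $b_{S,B}(\xi)$.

Let $H$ be the least set that includes $P$ and is closed under taking members and under adding or removing parameters as members. It is finite: each of its elements differs only by parameters from an element of the transitive closure of $P$. Let $D$ be the subterm closure of $C$ and of the codes of all $t(v)$, where $t\in T$ and $v$ is in $H$ or irregular. View $D$ as a forest. By Lemma~\ref{setcode}(a), every code outside $C$ is inner, so the roots are sorted lists.

For each irregular $v$, enter the nodes $t(v)$ in a table. Declare a root open if the argument of one of these nodes ends in it, and padded otherwise. There are exponentially many open roots. Give the bases and the open roots their true contents. Then $\ent(c)$ always consists of true entries of $c$, and it contains all of them when $c$ is untagged.

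\medskip\noindent\emph{Claim.} Every set $X$ of set nodes has a subset $Z$, of exponential size independent of $X$, such that for every list node $c$
$$Z\subseteq\ent(c)\quad\mbox{implies}\quad X\subseteq\ent(c).$$

Put $X\cap C$ into $Z$, and let $X'=X\setminus C$. Let $N$ range over $\emptyset$ and the contents of the open roots. Whenever $X'\not\subseteq N$, put into $Z$ the $\prec$-largest element $w_N$ of $X'\setminus N$. A non-root node with first argument $w_N$ is inner, because $w_N\notin C$. It is therefore $p(u)$, where the first argument of $p\in\Pi$ is a pattern with value $w_N$ at $u$. This determines $u$ from $p$, so there are at most $|\Pi|$ such nodes. For each such node $d$ with $X'\not\subseteq\ent(d)$, put into $Z$ one element $z_d$ of $X'\setminus\ent(d)$.

Suppose that $Z\subseteq\ent(c)$, and let $N$ be the value of $\ent$ at the node in which $c$ ends. If $X'\subseteq N$, we are done. Otherwise $w_N\in\ent(c)\setminus N$, so $c$ has a non-root suffix $d$ with first argument $w_N$. If $X'\not\subseteq\ent(d)$, then $z_d\in X'\setminus N$, and so $z_d\prec w_N$. But the entries of $c$ that come before $d$ are larger than $w_N$. Hence $z_d\notin\ent(c)$, a contradiction. This proves the claim.

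\medskip
Apply the claim to the content of each open root, and to $B'\setminus B$ for all bases $B<B'$. Name all elements of the resulting sets $Z$. For open roots $r,r'$ with $\cont(r')\not\subseteq\cont(r)$, name also one element of $\cont(r')\setminus\cont(r)$.

Now keep only the trees that contain a named node, and restrict all contents to the kept nodes. Exponentially many roots remain, including all open ones. Let the active nodes be the kept elements of $H$. For a kept set node $u$, the set $\mem(u)$ consists of true members and includes all parameters among them. If $u$ is untagged, it includes all kept members. In particular this applies to the set nodes in $C$.

Conditions (F1), (F2), and (F5) are now inherited from the true sets. We check the other three.

(F3). Let $v=b_{S,B}(c)$ and $B'>B$. Since $\beta(v)=B$, the base $B'$ is not included in $v$. So before the deletion $B'\setminus B\not\subseteq\ent(c)$. By the claim, a named element of $B'\setminus B$ is outside $\ent(c)$, and hence outside $\mem(v)$.

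(F4). Distinct sorted lists have distinct sets of entries, so before the deletion $\ent(c)\neq\cont(r)$. If $\cont(r)\not\subseteq\ent(c)$, the claim gives a named witness. Otherwise some element of $\ent(c)$ is outside $\cont(r)$. If it is the first argument of a non-root suffix of $c$, it is kept along with $c$. If not, it belongs to the content of an open root $r'$ in which $c$ ends, and the witness named for $r,r'$ is kept. Either way $\ent(c)\not\subseteq\cont(r)$ remains true.

(F6). If $v$ is irregular, the nodes of its table are kept and untagged, so they form an evaluation. If $v$ is regular, with scheme $\mu$ and $c=\ell(v)$, the nodes $t^\mu(c)$ lie in $C$ or in the tree of $v$, so they are kept. The steps (ii) concern untagged nodes and are insertions. In a step (i), $s(v)$ is a true member of $s'(v)$. The only kept members of $s'(v)$ that can be missing from $\mem(s'^\mu(c))$ are entries of $c$, and these belong to $v\setminus P$. But $s(v)$ is a parameter or, by $(R)$, is not in $v$. So the step is an insertion.

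In both cases the atomic formulas $s=t$, $t\in Y_i$, and $Y_i\in x$ receive their true values, and the evaluation is successful.
\end{proof}

\section{Constraint Solving}\label{solving}

The procedure in Figure~\ref{proc} is the same for the three aggregates. They differ only in the notion of frame and in the size bound. The bound is the polynomial of Lemma~\ref{listframe} for lists and compact lists, and the exponential of Lemma~\ref{setcomplete} for sets.

\begin{figure}[htb]
\centering
\begin{tabular}{||l||}
\hline\hline
\textsf{for each} normal form $\varphi$ of the input (Section~\ref{normal}) \textsf{do}\\
\quad\textsf{for each} type that passes the test of Lemma~\ref{idle} \textsf{do}\\
\quad\quad\textsf{for each} frame of that type within the size bound \textsf{do}\\
\quad\quad\quad\textsf{if} the frame has a model (Lemma~\ref{engine}) \textsf{then return true};\\
\textsf{return false}.\\
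\hline\hline
\end{tabular}
\caption{Deciding $\exists^*\forall$ sentences}\label{proc}
\end{figure}

\begin{theorem}[Soundness and Completeness]\label{upper}
The procedure decides the truth of $\exists^*\forall$ sentences of the pure language. It runs in exponential time for $\LIST$ and $\CLIST$, and in doubly exponential time for $\SET$.
\end{theorem}
\begin{proof}
Suppose that it returns true. Lemma~\ref{listframe} or~\ref{setsound} gives a solved diagram. Lemma~\ref{listreal} or~\ref{setreal} turns it into a valuation of the chosen type under which $\varphi$ holds at the non-idle elements. By Lemma~\ref{idle}, $\varphi$ holds at the idle ones too. Conversely, the type of a solution passes the test of Lemma~\ref{idle}, and Lemma~\ref{listframe} or~\ref{setcomplete} supplies a frame with a model.

Let $N$ be the size bound, taken to be at least $m$, and at least $2^m$ for sets. There are $2^{N^{O(1)}}$ normal forms, types, and frames. The syntactic requirements on a frame can be checked by exhaustive search in time $2^{N^{O(1)}}$, and Lemma~\ref{engine} takes time of the same form.
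\end{proof}

\begin{corollary}[Decidable Prefixes]\label{prefixes}
Let $w$ be a word over $\{\exists,\forall\}$, and consider the prenex sentences of the pure language with prefix $w$.
\begin{enumerate}
\item In each of $\LIST$, $\CLIST$, and $\SET$, their truth is decidable if and only if $w$ belongs to $\exists^*$, $\forall^*$, $\exists^*\forall$, or $\forall^*\exists$.
\item In $\MSET$, their truth is decidable if and only if $w$ belongs to $\exists^*$ or $\forall^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
By negation, we may assume that $w$ does not begin with $\forall$. The positive part of 1 follows from Theorem~\ref{upper}. Satisfiability of conjunctions of literals in $\MSET$ is decidable by~\cite[Corollary 6.3]{DPR03}, which gives the positive part of 2. Every other $w$ has $\exists\forall\forall$ or $\exists\forall\exists$ as a subsequence in case 1, and $\exists\forall$ in case 2. Apply Theorems~\ref{three} and~\ref{mset}, adding vacuous quantifiers.
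\end{proof}

\subsection{Complexity Issues}

\begin{theorem}\label{complete}
Truth of $\exists^*\forall$ sentences of the pure language is EXPTIME-complete in $\LIST$ and in $\CLIST$, and 2EXPTIME-complete in $\SET$, under polynomial-time reductions.
\end{theorem}
\begin{proof}
The upper bounds are in Theorem~\ref{upper}. Alternating polynomial space is EXPTIME, and alternating exponential space is 2EXPTIME~\cite{CKS81}. We may assume that the input is written by the finite control of the machine, that all branches halt, and that every non-halting configuration has two successors. The state is stored in the scanned square. So each square of successor $j\in\{0,1\}$ is given by a function $\delta_j$ of three adjacent squares, with blanks beyond the ends of the tape.

\medskip\noindent\emph{Lists and compact lists.} Put $f_0(x)=[x]$ and $f_1(x)=[x,[x]]$. Distinct words in $f_0,f_1$ take $\nil$ to distinct elements, which thus form a binary tree. We use a variable $Y$, and a variable $M_{i,\gamma}$ for each of the polynomially many squares $i$ and each symbol $\gamma$. Read $x\in M_{i,\gamma}$ as ``square $i$ holds $\gamma$ at $x$''. A quantifier-free formula of polynomial size states:
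\begin{enumerate}
\item $\nil\in Y$, and $\nil$ carries the initial configuration.
\item If $x\in Y$, then $x$ carries exactly one symbol in each square, and no rejecting state.
\item If $x\in Y$ and $f_j(x)\in Y$, then the symbols at $f_j(x)$ are given by $\delta_j$.
\item If $x\in Y$ carries a universal state, then both $f_j(x)$ are in $Y$. If it carries an existential state, then at least one is.
\end{enumerate}
An accepting computation tree is finite and so defines a solution. Conversely, in a solution the tree nodes reached from $\nil$ within $Y$ through non-halting configurations carry their true configurations. Since all branches halt, they show that the machine accepts.

\medskip\noindent\emph{Sets.} Let the tape have $2^k$ squares, and take distinct numerals $p_1,\dots,p_k$. Address the squares by the sets $S\subseteq\{p_1,\dots,p_k\}$, read in binary with $p_1$ as the lowest bit. Put
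$$g_j(x)=\big[\,f_j([p_1,\dots,p_k\,|\,x])\;\big|\;x\,\big].$$
The inserted element does not depend on which $p_i$ belong to $x$. Hence
\begin{equation}\label{commute}
g_j(u\cup S)=g_j(u)\cup S .
\end{equation}
The inserted element has larger rank than all $p_i$ and all members of $x$, and its cardinality determines $j$. So the words in $g_0,g_1$ take $\nil$ to distinct sets $u$ containing no $p_i$, and all the sets $u\cup S$ are distinct. We let $u\cup S$ stand for square $S$ of the configuration at $u$.

We use variables $Y$ and $I$, and variables $L_\gamma,M_\gamma,R_\gamma$ for the symbols in the left neighbour, the square itself, and the right neighbour. The formula states:
\begin{enumerate}
\item $\nil\in Y$ and $\nil\in I$. For all $i$, $x\in Y\leftrightarrow[p_i\,|\,x]\in Y$ and $x\in I\leftrightarrow[p_i\,|\,x]\in I$.
\item If $x\in Y$, it has exactly one $L$-symbol, one $M$-symbol, and one $R$-symbol. Its $L$-symbol is blank if no $p_i$ is in $x$, and its $R$-symbol is blank if all are.
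\item If $x\in Y$ and $p_1,\dots,p_i\notin x$, consider the consecutive squares $x'=[p_1,\dots,p_{i-1}\,|\,x]$ and $x''=[p_i\,|\,x]$. The $R$-symbol of $x'$ is the $M$-symbol of $x''$, and the $L$-symbol of $x''$ is the $M$-symbol of $x'$.
\item If $x\in I$, its $M$-symbol is the initial state on a blank when no $p_i$ is in $x$, and is blank otherwise.
\item If $x\in Y$ and $g_j(x)\in Y$, the $M$-symbol of $g_j(x)$ is $\delta_j$ of the three symbols of $x$.
\item If $x\in Y$, its $M$-symbol holds no rejecting state. If it holds a universal state, then both $g_j(x)$ are in $Y$. If it holds an existential state, then at least one is.
\end{enumerate}
This has size polynomial in $k$ and the size of the machine. By item 1, either all or none of the squares of a tree node are in $Y$. By items 2 and 3, the $L$- and $R$-symbols are those of the true neighbours. By~\eqref{commute}, item 5 relates the same square in successive configurations. So a solution shows acceptance, as before. Conversely, an accepting tree gives a solution in which $Y$ consists of the squares of its nodes and $I$ of the squares of its root.
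\end{proof}

By the time hierarchy theorem, the gap between lists and sets is unconditional. No polynomial-time translation of $\exists^*\forall$ sentences over $\SET$ into $\exists^*\forall$ sentences over $\LIST$ preserves truth and falsity.

\section{Conclusions}\label{concl}

We have classified the decidable quantifier prefixes for pure lists, multisets, compact lists, and sets, and have found the exact complexity of the class $\exists^*\forall$ wherever it is decidable. For this class, the two laws that distinguish the aggregates have very different effects. Absorption alone leaves the complexity unchanged. Permutativity alone destroys decidability. Adding absorption to permutativity restores decidability, one exponential above lists.

The language of~\cite{DPR03} may also contain free function symbols. Our undecidability and hardness proofs are unaffected by such symbols, but we have proved the upper bounds only without them. Extending the diagrams to aggregates built on other terms than $\nil$ is a natural next step.

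\appendix

\section{Proofs of Forest Properties}\label{app}

\begin{proof}[Proof of Lemma~\ref{primes}]
(a) The value of a pattern at $u$ has $u$ as a subterm, so it is not in $C$. The value of a pattern other than $\xi$ is taller than $u$. Two patterns other than $\xi$ with the same value have the same top symbol, and their arguments are equal by induction.

(b) Assume that $u$ is not taller than $w$, and let $\pi$ be a position of $\xi$ in $q$. At each proper prefix of $\pi$, the subterm of $q(w)=p(u)$ is outside $C$ and taller than $u$. So, following $\pi$ in $p$, we meet neither a ground term nor $\xi$ before the end. Thus $\pi$ is a position of $p$. The subterm $r$ of $p$ at $\pi$ satisfies $r(u)=w\notin C$, so it is a pattern. Now $q(r(u))=p(u)$, and (a) gives $p=q(r)$. As $p$ is prime, $r=\xi$.

(c) Every pattern is a composition of primes, by induction on its size. The factorization is unique, by (b) applied repeatedly to values at a new constant. Close $Q$ under non-ground subterms, and let $\Pi$ consist of the outermost prime factors of its members other than $\xi$. If $q=p(q')\in Q$ with $p$ prime, then $q'\in Q$. So $\Pi$ generates $Q$, by induction. If moreover $s$ is a non-ground subterm of $p$, then $s(q')\in Q$. By uniqueness, the prime factors of $s$ are among those of $s(q')$, so they are in $\Pi$. Hence $\Pi$ is closed.
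\end{proof}

\begin{proof}[Proof of Lemma~\ref{engine}]
The logic CoreXPath$(*,\approx)$ is interpreted over finite, sibling-ordered, labelled trees. Its paths are built from tests and the child, parent, and sibling steps by union, composition, and reflexive transitive closure. Its node expressions are built from labels and path equalities $\alpha\approx\beta$ by Boolean operations. Satisfiability of its node expressions is in EXPTIME~\cite{tCL09}. We give a polynomial reduction to this problem.

Represent a forest by a tree whose top vertex has one child for each atom, marked by that atom. The node $p(u)$, with $p\in\Pi$, is represented by a child of $u$ marked $p$. Labels are represented by additional leaves. If $s=p_1(\cdots p_k(\xi)\cdots)$, the step from $u$ to $s(u)$ descends through children marked $p_k,\dots,p_1$.

To reach the $j$-th argument of a vertex marked $p$, consider the $j$-th argument $s$ of $p$. If $s$ is a pattern, go to the parent and descend along $s$, which is generated by $\Pi$. If $s\in C$, go to that atom through the top vertex. The arguments of the elements of $C$ are also reached through the top vertex, and so is the universal relation. Converses are pushed down to the basic tree steps. Thus all paths and properties have translations of polynomial size.

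By Lemma~\ref{primes}(b), distinct sequences of marks denote distinct terms. So a tree of this shape represents a forest exactly when:
\begin{itemize}
\item no vertex has two children with the same mark;
\item the elements of $C$ have no children marked by primes;
\item all arguments of every vertex marked by a prime exist.
\end{itemize}
These requirements, like the shape itself, are expressed by node expressions of polynomial size. Finally, a label is a name if it occurs and no occurrence is followed by another in document order. Document order is a path of the logic, so this too is expressible.
\end{proof}

\end{document}
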